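# Learning Noisy-Or Networks of Unbounded Depth with Quartet Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the structure and parameters of a quartet-learnable noisy-or network can be recovered from a number of samples that does not grow with its depth. Jernite, Halpern and Sontag (2013) learn these networks by finding latent variables in rounds and subtracting them off. Their bound is exponential in the number of rounds, which can be linear in the number $m$ of observed variables. Under the same hypotheses, and for fixed parameter ranges, our polynomial-time algorithm needs $O(\log m)$ samples. The depth in the exponent is replaced by a local depth, which never exceeds the in-degree, and we show that an exponent of this order is necessary. We also remove the rank-testability assumption when all priors are at most $1/150$, and when no subtraction is needed.

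## 1 Introduction

This paper concerns recovering the hidden layer of a bipartite noisy-or network from samples of its observed layer. The learner must determine how many latent variables there are, which observed variables each one affects, and with what probabilities.

Jernite, Halpern & Sontag (2013), henceforth JHS, solved this problem for *quartet-learnable* networks. Their algorithm finds four observed variables coupled by a single latent variable, learns that variable, removes it from the moments, and repeats. Each round inherits the errors of the one before, so their guarantee is exponential in the number of rounds, called the *depth*. Even with two parents per observed variable, the depth can be linear in the size of the network.

We prove that this accumulation can be avoided in every network covered by their theorem. For each observed variable, count the rounds in which one of its parents is found. Our exponent depends only on the largest such count. The guarantee holds for worst-case parameters, and a latent variable may have as few as four children. It needs no lower bound on the failure probabilities and has no factor exponential in the width.

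The main technique is to estimate the influence of a latent variable separately for each of its children $x$, using only the conditional probabilities of $x$. These involve no latent variables except the parents of $x$, so first-order errors pass only from one parent of $x$ to another. An algebraic identity (Lemma 5) shows that a singly coupled quartet always supplies enough equations of this restricted kind. A second technique is a quartet test that looks outside the quartet. It succeeds on networks where no test of the quartet's own distribution can.

**Related work.** Subtracting off is due to Halpern & Sontag (2013), who assume a known structure and also obtain a bound exponential in the depth. The round structure of our algorithm, the rank test, and the use of conditioning to find further children all come from JHS. Martin & VanLehn (1995) proposed reading latent variables off the pattern of dependencies. Kearns & Mansour (1998) treat bounded in-degree, with identical priors and restricted weights.

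Among later results, Halpern, Horng & Sontag (2015) allow dependent latent variables but require an anchor child for each. Arora, Ge, Ma & Risteski (2017) decompose tensors of pointwise mutual information, which are the low-order cases of the quantities $\kappa$ below. They assume small priors and random or well-conditioned weights, and their error bound has a systematic term that more samples do not reduce. Gordon et al. (2023) and Lin & Xu (2026) study identifiability in related product and Boolean factor models. We know of no earlier improvement on the depth dependence in JHS.

Errors are known not to accumulate during deflation of orthogonally decomposable tensors (Anandkumar et al., 2014; Mu, Hsu & Goldfarb, 2015), but no orthogonality is available here. Correcting a rough estimate by one linearized fit is a classical device (Le Cam, 1956). Our contribution is the choice of equations to fit and the proof that they suffice.

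**Background.** There are $m$ observed binary variables. Each latent variable $U$ is on independently with probability $p_U$, and we write $r_U=p_U/(1-p_U)$. When on, $U$ independently fails to activate each observed $a$ with probability $f_{U,a}$. It is a parent of $a$ if $f_{U,a}<1$. A leak activates $a$ with probability $\nu_a$, and $a=1$ if anything activates it. We write $\mathrm{ch}(U)$ for children, $\mathrm{pa}(a)$ for parents, and $k$ for the largest in-degree.

As in JHS, priors lie in $[p_{\min},1/2]$, every edge has $f_{U,a}\le f_{\max}$, and $P(a=0)\ge n_{\min}$. Put $\gamma=1-f_{\max}$. The notation $s\lesssim t$ means $s=O(t)$, and $s\ll t$ means that $s/t$ is at most a sufficiently small constant. All such constants are absolute.

Let $L(S)$ be the log-probability that every variable in $S$ is off, and let $u_U(S)=r_U\prod_{a\in S}f_{U,a}$. Then (Heckerman, 1990)
$$L(S)=\sum_{a\in S}\log(1-\nu_a)+\sum_U\log\frac{1+u_U(S)}{1+r_U}.\tag{1}$$
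For $|T|\ge2$ it follows that
$$\kappa(T):=\sum_{S\subseteq T}(-1)^{|S|}L(S)=\sum_U\kappa_U(T),\qquad \kappa_U(T):=\sum_{S\subseteq T}(-1)^{|S|}\log(1+u_U(S)).$$
The term $\kappa_U(T)$ vanishes unless $T\subseteq \mathrm{ch}(U)$. The next lemma is a quantitative form of Lemma 2 of JHS. All proofs are in the supplementary material.

**Lemma 1.** *If $a,b,c$ are distinct children of $U$, then $\kappa_U(ab)\ge r_U\gamma^2/8$ and $\kappa_U(abc)\ge r_U\gamma^4/32$. The first bound needs only two children.*

Thus knowing $L$ to within $\eta\ll p_{\min}\gamma^4$ reveals which pairs and triplets have a common parent. It also reveals $\mathrm{sib}(a,b)$, the union of the child sets of all common parents of $a$ and $b$.

## 2 Structure learning

A set of observed variables is *singly coupled* by $U$ if all its members are children of $U$ and every other latent variable has at most one child in it.

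**Definition 1 (JHS).** *A network is quartet-learnable if its latent variables can be ordered so that each $U$ has a set $Q_U$ of four children in which every later latent variable has at most one child. It is strongly quartet-learnable if every latent variable has a singly coupled quartet.*

Quartet-learnability survives the deletion of latent variables, and it forces distinct latent variables to have distinct child sets. In round $j=0,1,\dots$, delete all latent variables that currently have a singly coupled quartet. The *depth* of $U$ is the round in which it is deleted. The depth $d_{\mathcal G}$ of the network is the largest of these.

**Definition 2.** *The local depth $h$ is the largest number of distinct depths among the parents of one observed variable. Hence $h\le\min(k,\,d_{\mathcal G}+1)$.*

We work under either of two conditions.

- **(A)** The network is $\zeta$-*rank-testable*, as assumed by JHS. That is, suppose that after deleting some latent variables a quartet has a common parent but is not singly coupled. Then some $4\times4$ unfolding of its joint distribution has a third largest eigenvalue of modulus at least $\zeta$.
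- **(B)** All priors are at most $1/150$.

The algorithm is given $p_{\min}$, $\gamma$, and under (A) also $\zeta$. Its subroutines are described below.

> **Algorithm 1.** Compute the empirical log-moments $\hat L(S)$ for $|S|\le7$. Then repeat:
>
> 1. ADJUST: form estimates $\tilde L(S)$, $|S|\le5$, for the network of latent variables not yet found.
> 2. Test every candidate quartet using $\tilde L$. Stop if none is accepted.
> 3. Run EXTEND on three members of each accepted quartet. Keep one latent variable and its quartet for each distinct child set.
> 4. Run REFIT for every new latent variable and each of its children.

In Sections 2.1 and 2.2, all notions refer to the network that remains in the current round. We assume that $\tilde L$ is within $\eta$ of its log-moments, and write $\tilde\kappa$ for the resulting estimate of $\kappa$.

### 2.1 Finding singly coupled quartets

A quartet $Q$ is a *candidate* if each of its triplets has a common parent. Below, $c_1$ and $c_2$ are small absolute constants.

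**Rank test.** Condition (A) says nothing about candidates whose four members have no common parent, so we add a clause to exclude them. Let $\tau_1=c_1p_{\min}^2\gamma^{10}$, and let $Q^+$ consist of the variables outside $Q$ that lie in $\mathrm{sib}(a,b)$ for some pair $\{a,b\}\subset Q$. Accept $Q$ if both of the following hold.

(i) For all distinct $y,y'\in Q^+$, either $\max(|\tilde\kappa(Q)|,|\tilde\kappa(Q\cup y)|)\ge\tau_1$, or $\tilde\kappa(P\cup\{y,y'\})\ge\tau_1$ for every pair $P\subset Q$.

(ii) Every unfolding of the estimated distribution of $Q$ has third singular value below $\zeta^3/2$.

**Lemma 2.** *Under (A), if $\eta\ll\min(\zeta^3,p_{\min}^2\gamma^{10})$, the rank test accepts exactly the singly coupled quartets.*

**Extended coherence test.** Run EXTEND on three members of $Q$ to obtain a hypothetical latent variable $Z$. Let $\tau_2=c_2p_{\min}\gamma^7$. Accept $Q$ if
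$$|\tilde\kappa(T)-\kappa_Z(T)|\le\tau_2\quad\text{whenever }|T|\le5\text{ and }|T\cap Q|\ge2 .$$
The coherence test of JHS examines only moments inside $Q$. Looking outside lets us compare $Z$ with a true latent variable on that variable's own quartet.

**Lemma 3.** *Under (B), if $\eta\ll p_{\min}\gamma^{13}$, the extended coherence test accepts exactly the singly coupled quartets.*

### 2.2 Extending latent variables

We describe a latent variable with a given child set by the vector $\theta=(r,(rf_y)_y)$. Call $\theta$ *admissible* if $0\le f_y\le f_{\max}$ for each child and $p_{\min}\le r\le1$. Under (B) we also require $r\le1/149$. The admissible vectors form a convex set.

If $\{a,b,c\}$ is singly coupled by $U$, then $\mathrm{ch}(U)=\mathrm{sib}(a,b)$. EXTEND returns this set. It estimates $r,f_a,f_b$ from the triplet, and each other $f_y$ from $\kappa(aby)$. The formulas are in Supplement A, and the output is always admissible.

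**Lemma 4.** *If $\{a,b,c\}$ is singly coupled by $U$ and $\eta\ll p_{\min}\gamma^6$, EXTEND returns $\hat\theta$ with $\|\hat\theta-\theta_U\|_\infty\lesssim\eta/\gamma^6$. It uses moments of order at most three.*

### 2.3 Subtracting off one child at a time

Subtracting the estimates $\hat\theta$ directly could multiply the error in every round. We use them only as base points for a linearization. For $x\notin S$, define
$$\psi_U^x(S)=\log(1+u_U(S))-\log(1+u_U(S\cup x)).$$
By (1),
$$L(S)-L(S\cup x)=-\log(1-\nu_x)+\sum_{V\in\mathrm{pa}(x)}\psi_V^x(S).\tag{2}$$
For each edge $U\to x$ we store a table $t_U^x(S)$ that estimates $\psi^x_U(S)$ for $|S|\le6$. Like $\psi_U^x(S)$, it depends only on $S\cap\mathrm{ch}(U)$. Tables for different children need not come from a common parameter vector.

**ADJUST.** The term of $V$ in (1) telescopes. For $S=\{x_1,\dots,x_s\}$, listed in a fixed order, we therefore put
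$$\tilde L(S)=\hat L(S)+\sum_{i=1}^s\ \sum_{V\in\mathrm{pa}(x_i)\text{ found}}t_V^{x_i}(\{x_1,\dots,x_{i-1}\}).\tag{3}$$

**REFIT.** Suppose $U$ has just been found through the quartet $Q$, and let $x\in\mathrm{ch}(U)$. Write $\Delta_aF(B)=F(B\cup a)-F(B)$ for $a\notin B$. The *contrasts* for $(U,x)$ are the following linear forms in a function $F$ on subsets of $\mathrm{ch}(U)\setminus x$, with $|B|\le4$:

- if $x\notin Q$, the forms $\Delta_a\Delta_bF(B)$ for distinct $a,b\in Q\setminus B$;
- if $x\in Q$, the forms $\Delta_aF(B)$ for $a\in Q\setminus(B\cup x)$.

Any other parent $V$ of $x$ that is still present has at most one child in $Q$, so every contrast annihilates $\psi_V^x$. Contrasts also annihilate constants. By (2), the contrasts of
$$\hat\Psi(S)=\hat L(S)-\hat L(S\cup x)-\sum_{V\in\mathrm{pa}(x)\text{ found in earlier rounds}}t_V^x(S)$$
therefore estimate those of $\psi_U^x$. Note that $\hat\Psi$ uses the raw moments $\hat L$, and only the tables belonging to $x$.

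Let $\psi^x_\theta$ denote $\psi_U^x$ evaluated at parameters $\theta$. REFIT sets
$$t_U^x=\psi^x_{\hat\theta}+\nabla\psi^x_{\hat\theta}\cdot v,$$
where $v$ minimizes $\max_\Lambda|\Lambda t_U^x-\Lambda\hat\Psi|$ subject to $\|v\|_\infty\le1$, and $\Lambda$ ranges over the contrasts. This is a linear program with $O(m)$ variables and $O(m^4)$ constraints.

The contrasts need not determine $v$. Our main lemma says that they always determine the table.

**Lemma 5.** *Let $\dot\psi=\nabla\psi^x_\theta\cdot v$, where $\theta$ is admissible and $v$ is arbitrary. If every contrast of $\dot\psi$ is at most $\epsilon$ in absolute value, then $|\dot\psi(S)|\lesssim\epsilon/\gamma^6$ for all $|S|\le6$.*

## 3 Sample complexity analysis

We begin with networks that need no subtraction. Here no quartet test is required, because the child sets are the inclusion-minimal nonempty sets $\mathrm{sib}(a,b)$.

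**Theorem 1.** *Suppose every latent variable has a singly coupled pair, as holds in any strongly quartet-learnable network. With probability $1-\delta$, the structure can be recovered in polynomial time from*
$$O\!\left(\frac{\ln(2m/\delta)}{n_{\min}^3\,p_{\min}^2\,\gamma^8}\right)$$
*samples. If every latent variable has a singly coupled triplet and the number $N$ of samples is at least this large, then all priors and failure probabilities are recovered with error*
$$O\!\left(\frac{1}{p_{\min}\gamma^{6}}\sqrt{\frac{\ln(2m/\delta)}{n_{\min}^3N}}\right).$$

Neither (A) nor (B) is assumed here. In particular, $\zeta$ and the lower bound $f_{\min}$ on failure probabilities disappear from Theorem 1 of JHS.

For general networks, let $K=C_1k/\gamma^6$, where $C_1$ is a large absolute constant. Put $\mu=\min(\zeta^3,p_{\min}^2)$ under (A), and $\mu=p_{\min}$ under (B).

**Lemma 6.** *Suppose $|\hat L(S)-L(S)|\le\epsilon_0\ll\mu K^{-2h-2}$ for all $|S|\le7$. Then in every round $j$ of Algorithm 1:*

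1. *the adjusted log-moments have error at most $\eta:=\gamma^6K^{h+1}\epsilon_0$;*
2. *exactly the latent variables of depth $j$ are found, with their correct child sets;*
3. *each new table $t_U^x$ has error at most $K^i\epsilon_0$, where $j$ is the $i$-th smallest of the distinct depths in $\mathrm{pa}(x)$.*

Errors from elsewhere in the network reach $t_U^x$ only through the base point $\hat\theta$, so they enter squared. This is why one value of $\eta$ serves for all rounds, and it gives our main result.

**Theorem 2.** *Consider a quartet-learnable network of any depth that satisfies (A) or (B), and let $0<\epsilon\le1$. With probability $1-\delta$, Algorithm 1 recovers its structure exactly and all its parameters to within $\epsilon$ from*
$$N=O\!\left(\Big(\frac{C_1k}{\gamma^6}\Big)^{4h+4}\,\frac1{n_{\min}^7}\,\max\Big(\frac1{\zeta^6},\frac1{p_{\min}^4},\frac1{p_{\min}^2\epsilon^2}\Big)\ln\frac{2m}\delta\right)$$
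*samples, in time polynomial in $m$ and $N$. Under (B), the first two entries of the maximum are omitted.*

**Corollary.** *Fix $p_{\min}$, $f_{\max}$, $n_{\min}$, and under (A) also $\zeta$. Then $O(\epsilon^{-2}\ln(2m/\delta))$ samples suffice for every such network, with a constant depending only on these quantities.*

For comparison, Theorem 2 of JHS carries the factor
$$\Big(\frac{W4^W}{f_{\min}^{18}\,\gamma^6\,n_{\min}^{28}\,p_{\min}^{13}}\Big)^{2d_{\mathcal G}},$$
where the width $W$ counts the latent variables subtracted from one quartet. In the setting of the corollary this factor can be $\exp(\Omega(m))$. Our power of $\gamma$ per level is larger than theirs, so their bound can still be the smaller one for shallow networks with very weak edges.

The local depth cannot be removed from the exponent.

**Theorem 3.** *For every $j\ge1$ and $\gamma\le1/324$ there are two quartet-learnable networks satisfying (B), with different numbers of latent variables, such that distinguishing them with probability $2/3$ requires at least $(324\gamma)^{-j}$ samples. Both have $h\le j+1$, $k\le16^j$, $m\le4\cdot16^j$, $p_{\min}\ge16^{-j}/600$ and $n_{\min}\ge0.99$.*

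For $\gamma\le16^{-j}/324^2$, Theorems 2 and 3 together show that learning the structure of networks with these bounds takes $\gamma^{-\Theta(j)}$ samples.

## 4 Examples

We report no experiments. Two examples separate our guarantees from the earlier ones.

**A deep network with in-degree two.** Take disjoint blocks $B_0,\dots,B_n$ of three observed variables each. Let $X_i$ have children $B_{i-1}\cup B_i$, prior $1/150$ and failure probabilities $1/2$, with no leaks. Any four children of $X_i$ include two from one block. So $X_i$ has a singly coupled quartet exactly when it is at an end of the remaining chain. The depth is $\lceil n/2\rceil-1$, while $h\le k=2$. The JHS bound is exponential in $m$, and Theorem 2 gives $O(\log m)$.

**A network that is not rank-testable.** Let $\chi_T(S)$ be $1$ if $S\cap T=\emptyset$ and $0$ otherwise. A single latent variable with small prior $p$ and failure probability $1/2$ on a quartet $Q$ has log-moments
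$$\sum_{\emptyset\ne T\subseteq Q}\lambda_T(\chi_T-1),\qquad\lambda_T=p/16+O(p^2)>0.$$
Now build a network with one latent variable for each such $T$. Give it prior $1-e^{-\lambda_T}$, failure probability $0$ on $T$, and four private children. In this network $Q$ has a common parent and is not singly coupled. Yet its distribution is exactly that of a singly coupled quartet, so (A) fails for every $\zeta>0$. Theorems 1 and 2 both apply.

## 5 Conclusion

The sample complexity of a quartet-learnable network can be bounded in terms of its local depth, however many rounds of subtraction it needs. We leave three matters open. First, we have not removed rank-testability for networks of positive depth with priors above $1/150$. Second, Theorem 3 allows in-degree exponential in $h$, so it does not rule out a bound quasi-polynomial in $k$. Third, our algorithm uses moments of order seven, and a lower order would be preferable in practice.

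# Supplementary Material

When the latent variable is clear we drop its subscript, and write $g_a=1-f_a$ and $f_S=\prod_{a\in S}f_a$.

## A Low-order moments and the extending step

**Proof of Lemma 1.** For $u\in[0,1]$, let $I(u)$ and $J(u)$ be $\kappa_U(ab)$ and $\kappa_U(abc)$ with $r$ replaced by $u$. Direct computation gives
$$I(u)=\log\Big(1+\frac{ug_ag_b}{(1+uf_a)(1+uf_b)}\Big),\qquad I'(u)=\frac{g_ag_b(1-u^2f_af_b)}{\prod_{S\subseteq\{a,b\}}(1+uf_S)}\ge\frac{\gamma^3}{16}.\tag{4}$$
Next, $J=\log(\Pi_0/\Pi_1)$, where $\Pi_0$ and $\Pi_1$ are the products of $1+uf_S$ over the even and the odd subsets of $\{a,b,c\}$. Expanding,
$$\Pi_0-\Pi_1=u\,g_ag_bg_c\,(1-u^2f_af_bf_c).\tag{5}$$
We have $1\le\Pi_1\le16$, and $z/2\le\log(1+z)\le z$ on $[0,1]$. Hence
$$I(u)\ge u\gamma^2/8,\qquad u\gamma^4/32\le J(u)\le u.\tag{6}$$
∎

**Proof of Lemma 4.** We use the classical solution of a two-class mixture (Lazarsfeld, 1950; Pearl & Tarsi, 1986). Let $\sigma^2=p(1-p)$ and $\alpha_y=g_y/(1-pg_y)\in[\gamma,2]$. For $S\subseteq\{a,b,c\}$, the leaks and the other latent variables cancel in
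$$M(S):=\exp\Big(L(S)-\sum_{y\in S}L(y)\Big)=\mathbb E\prod_{y\in S}\big(1-\alpha_y(U-p)\big)\le8.$$
Therefore the quantities
$$M_{ab}:=M(ab)-1=\sigma^2\alpha_a\alpha_b,$$
$$M_{abc}:=1+M_{ab}+M_{ac}+M_{bc}-M(abc)=\sigma^2(1-2p)\alpha_a\alpha_b\alpha_c$$
are known to within $O(\eta)$. EXTEND substitutes their estimates into
$$r^{-1/2}-r^{1/2}=\frac{M_{abc}}{\sqrt{M_{ab}M_{ac}M_{bc}}},\qquad\alpha_a^2=\frac{M_{ab}M_{ac}}{\sigma^2M_{bc}},\qquad g_a=\frac{\alpha_a}{1+p\alpha_a},$$
and likewise for $b$. If a formula is undefined, it returns an arbitrary admissible vector.

Put $\omega=\eta/(r\gamma^3)\ll1$. Each pair term is at least $r\gamma^2/4$, so it has relative error $O(\omega)$. The denominator in the first formula is at least $r^{3/2}\gamma^3/8$, so the quotient has error $O(\omega r^{-1/2})$. The map $z\mapsto z-1/z$ has derivative at least $1$. Hence $r^{-1/2}$, and then $r$, $g_a$ and $g_b$, have relative error $O(\omega)$. We clip these estimates to their admissible ranges, which does not increase the errors.

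For any other child $y$ we have $I(rf_y)=\kappa(ab)-\kappa(aby)$. Let $\hat I$ be $I$ with the estimated $f_a,f_b$. EXTEND chooses $z\in[0,1]$ so that $\hat I(z)$ is closest to $\tilde\kappa(ab)-\tilde\kappa(aby)$. Since $|\partial I(u)/\partial f_a|\le u$, and similarly for $f_b$,
$$|\hat I(rf_y)-I(rf_y)|\lesssim r\omega=\eta/\gamma^3.$$
So $|\hat I(z)-\hat I(rf_y)|\lesssim\eta/\gamma^3$, and (4) gives $|z-rf_y|\lesssim\eta/\gamma^6$. Clipping $z$ to $[0,f_{\max}\hat r]$ adds at most $|\hat r-r|$ to the error. ∎

## B Correctness of the quartet tests

Fix a candidate $Q$. Among the remaining latent variables with at least two children in $Q$, let $V$ be the first in the order of Definition 1, and put $Q'=Q_V$. Both proofs use the following consequence of this choice:
$$\text{no latent variable other than }V\text{ has two children in }Q\text{ and two in }Q'.\tag{7}$$

**Proof of Lemma 2.** *Clause (ii).* Inclusion–exclusion gives the distribution of $Q$ to within $O(\eta)$, so the singular values of its unfoldings are also known to within $O(\eta)$. If $Q$ is singly coupled, its distribution is a mixture of two product distributions. The unfoldings then have rank at most two, and (ii) holds.

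Suppose $Q$ has a common parent but is not singly coupled. Weyl's inequality (Weyl, 1949) states that the three largest singular values and eigenvalues satisfy $\sigma_1\sigma_2\sigma_3\ge|\lambda_1\lambda_2\lambda_3|$. A probability table has $\sigma_1\le1$. So some unfolding has $\sigma_3\ge\zeta^3$, and (ii) fails.

*Clause (i) fails if $Q$ has no common parent.* Choose $d\in Q\setminus\mathrm{ch}(V)$. If $Q'$ contained two members $a,b$ of $Q$, a common parent of $\{a,b,d\}$ would contradict (7). So there are distinct $y,y'\in Q'\setminus Q$, and they lie in $Q^+$. Now $\kappa(Q)=\kappa(Q\cup y)=0$. By (7), $\kappa(P\cup\{y,y'\})=0$ for any pair $P\subset Q$ containing $d$. Since $\eta\ll\tau_1$, clause (i) fails.

*Clause (i) holds if $Q=\{a,b,c,d\}$ is singly coupled by $U$.* Here $Q^+\subseteq\mathrm{ch}(U)$, and only $U$ contributes to the quantities tested. Suppose first that $f_y\le\gamma^4/64$. Applying (6) to the triplet $P\cup y'$ gives
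$$\kappa(P\cup\{y,y'\})=J(r)-J(rf_y)\ge r\gamma^4/64,$$
so the second alternative holds.

Otherwise, take $J$ for the triplet $\{a,b,c\}$ and put
$$Y(u)=2\sinh\frac{J(u)}2=\frac{\Pi_0-\Pi_1}{\sqrt{\Pi_0\Pi_1}},\qquad\rho(u)=\frac{Y(uf_d)}{Y(u)}.$$
By (5), $\log Y$ is a sum of concave functions of $\log u$, one of which is $-\frac12\log(1+u)$. Taking the mixed difference in $d$ and $y$ gives
$$\rho(rf_y)\le e^{-\kappa_U(dy)/2}\rho(r)\le e^{-r\gamma^2/16}\rho(r).$$
This is also true, trivially, when $f_d=0$. Hence $|\rho(u)-1|\gtrsim r\gamma^2$ for some $u\in\{r,rf_y\}$. For that $u$, (6) gives $Y(u)\gtrsim r\gamma^8$. Since $0\le J\le1$, we obtain $|J(u)-J(uf_d)|\gtrsim r^2\gamma^{10}$. This difference is either $\kappa(Q)$ or $\kappa(Q)-\kappa(Q\cup y)$. So the first alternative holds when $c_1$ is small enough. ∎

**Proof of Lemma 3.** Suppose $Q$ is singly coupled by $U$. Then $\kappa(T)=\kappa_U(T)$ for every tested $T$. This function has bounded derivatives in $\theta$, so by Lemma 4 every discrepancy is $O(\eta/\gamma^6)\le\tau_2$.

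For the converse we need an expansion. For $r\le1/149$ and a set $T$ of $s$ children, $2\le s\le5$, the series for the logarithm gives
$$\kappa_U(T)=r\Big(\prod_{a\in T}g_a\Big)F_T,\qquad F_T=\sum_{j\ge1}\frac{(-r)^{j-1}}j\,q_j,\qquad q_j=\prod_{a\in T}(1+f_a+\dots+f_a^{j-1}).$$
Here $q_j\le j^s$. Along the segment from $f$ to the all-ones vector, $q_j$ is convex, so $\sum_ag_a\,\partial q_j/\partial f_a\le j^s-q_j$. In the coordinates $(\log r,(\log g_a)_a)$, we therefore have
$$|F_T-1|\le\sum_{j\ge2}j^{s-1}r^{j-1},\qquad\|\nabla F_T\|_1\le\sum_{j\ge2}(j-1)j^{s-1}r^{j-1}.$$
For $s\le4$ these sums are below $0.055$ and $0.0562$. For $s=5$ they are below $0.112$ and $0.115$. Thus
$$0.88\le F_T\le1.12,\qquad\|\nabla\log F_T\|_1\le\begin{cases}0.06,&s\le4,\\0.13,&s=5.\end{cases}\tag{8}$$

Now suppose $Q$ is accepted. Call $T$ *shared* if $|T|\le5$ and $T$ has at least two members in each of $Q$ and $Q'$. By (7), $\kappa(T)=\kappa_V(T)$ for shared $T$, so
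$$|\kappa_Z(T)-\kappa_V(T)|\le2\tau_2.$$
By (8), each of these two values is either zero or at least $0.88\,p_{\min}\gamma^5>2\tau_2$. So a shared set lies in $\mathrm{ch}(Z)$ if and only if it lies in $\mathrm{ch}(V)$.

Joining a pair from $Q\cap\mathrm{ch}(V)$ to any pair from $Q'$ shows that $Q'\subseteq\mathrm{ch}(Z)$. We also have $Q\subseteq\mathrm{ch}(Z)$, because $Q$ is a candidate. Joining any pair from $Q$ to a pair from $Q'$ then shows that $Q\subseteq\mathrm{ch}(V)$.

Write $[\cdot]$ for the value of a quantity under $Z$ minus its value under $V$. For shared $T\subseteq Q\cup Q'$ we have $|[\log\kappa(T)]|\le\xi$, where $\xi=O(\tau_2/(r_V\gamma^5))$. Let $R$ be the largest of $|[\log r]|$ and the $|[\log g_y]|$ for $y\in Q\cup Q'$.

Given such a $y$, let $T$ be the union of a pair from $Q\setminus y$ and a pair from $Q'\setminus y$. Both $T$ and $T\cup y$ are shared. Comparing them, and using (8) with the mean value theorem,
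$$|[\log g_y]|\le2\xi+0.19R.$$
Using any one of these sets $T$ again,
$$|[\log r]|\le\xi+0.06R+4(2\xi+0.19R)=9\xi+0.82R.$$
Hence $R\le50\xi\ll1$. For every pair $P\subset Q$, it follows that $|\kappa_Z(P)-\kappa_V(P)|\lesssim r_VR\lesssim\tau_2/\gamma^5$.

The test also compared $\kappa_Z(P)$ with $\tilde\kappa(P)$. So for small $c_2$,
$$\kappa(P)-\kappa_V(P)=O(c_2\,p_{\min}\gamma^2)<p_{\min}\gamma^2/8.$$
By Lemma 1, no other latent variable is a common parent of $P$. Thus $V$ singly couples $Q$. ∎

## C The contrasts determine the table

**Proof of Lemma 5.** Dots denote derivatives in the direction $v$. Put $\phi=f_x$, and regard $u$ as a function on subsets of $\mathrm{ch}(U)\setminus x$. Then $\psi=\log(1+u)-\log(1+\phi u)$, so
$$G:=(1+u)(1+\phi u)\,\dot\psi=(1-\phi)\dot u-\dot\phi\,u-\dot\phi\,u^2.$$
Define commuting operators $D_aF(B)=F(B\cup a)-f_aF(B)$. They satisfy
$$D_au=0,\qquad D_a\dot u=\dot f_a\,u,\qquad D_au^2=-f_ag_a\,u^2.$$
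Writing $D_T=\prod_{a\in T}D_a$, we obtain
$$D_TG=-\dot\phi\,u^2\prod_{a\in T}(-f_ag_a)\qquad\text{for }|T|\ge2.\tag{9}$$

*Step 1: sets with at most two members outside $Q$.* Fix $Y\subseteq\mathrm{ch}(U)\setminus(Q\cup x)$ with $|Y|\le2$, and work on the cube of sets $Y\cup B$ with $B\subseteq Q\setminus x$. The hypothesis gives
$$\dot\psi(Y\cup B)=\ell(B)+O(\epsilon),\qquad\ell(B)=\ell_0+\sum_{a\in B}\ell_a,$$
for some coefficients $\ell_0,\ell_a$. If $x\in Q$, we may take all slopes $\ell_a$ to be zero. Hence
$$G=\ell+(1+\phi)\ell u+\phi\,\ell u^2+O(\epsilon).$$

Fix distinct $a,b\in Q\setminus x$. Put $s_a=\ell_a/g_a$, $s_b=\ell_b/g_b$ and $w_B=f_af_b\,u(Y\cup B)^2$. For $B\subseteq Q\setminus\{x,a,b\}$, direct computation gives
$$D_aD_b\,\ell=g_ag_b(\ell+s_a+s_b),\qquad D_aD_b(\ell u)=0,$$
$$D_aD_b(\ell u^2)=g_ag_b\,w_B\,(\ell-f_as_a-f_bs_b).$$
By (9), $D_aD_bG=-\dot\phi\,g_ag_bw_B$. Equate the two expressions for $D_aD_bG$ and divide by $g_ag_b(1+\phi w_B)$. This yields
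$$\ell(B)+s_a+s_b+A\,H(B)=O(\epsilon/\gamma^2),\qquad H(B):=\frac{w_B}{1+\phi w_B},\tag{10}$$
where $A=\dot\phi-\phi(1+f_a)s_a-\phi(1+f_b)s_b$ does not depend on $B$. Put $w=w_\emptyset\le1$. Then $w_B=wf_B^2$ and $0\le H(B)\le w$.

Suppose $Q=\{x,a,b,c\}$. Then $\ell$ is constant, and
$$|\Delta_cH(\emptyset)|=\frac{w(1-f_c^2)}{(1+\phi w)(1+\phi wf_c^2)}\ge\frac{w\gamma}4.$$
Applying $\Delta_c$ to (10) gives $|A|w\lesssim\epsilon/\gamma^3$. Then (10) gives $|\ell_0|\lesssim\epsilon/\gamma^3$.

Suppose instead that $Q=\{a,b,c,d\}$ does not contain $x$. Then
$$\Delta_c\Delta_dH(\emptyset)=\frac{w(1-f_c^2)(1-f_d^2)(1-\phi^2w^2f_c^2f_d^2)}{\prod_{B\subseteq\{c,d\}}(1+\phi w_B)}\ge\frac{w\gamma^3}{16}.$$
The operator $\Delta_c\Delta_d$ annihilates the affine part of (10), so $|A|w\lesssim\epsilon/\gamma^5$. Therefore
$$|\ell(B)+s_a+s_b|\lesssim\epsilon/\gamma^5\qquad\text{for all }B\subseteq\{c,d\}.$$
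Taking differences, $|\ell_c|,|\ell_d|\lesssim\epsilon/\gamma^5$. Exchanging the roles of the two pairs gives the same bound for $\ell_a$ and $\ell_b$. So $s_a$ and $s_b$, and then $\ell_0$, are $O(\epsilon/\gamma^6)$.

In both cases $|\dot\psi|\lesssim\epsilon/\gamma^6$ on the cube. We never divided by $w$, so zero failure probabilities are allowed. Since $Y$ was arbitrary, the bound holds in particular on all sets of size at most two.

*Step 2: larger sets.* By Step 1, $|D_TG(\emptyset)|\lesssim\epsilon/\gamma^6$ for $|T|\le2$. By (9), enlarging a set $T$ with $|T|\ge2$ does not increase $|D_TG(\emptyset)|$. So the bound holds for every $T$. The operator that adds $a$ to the argument is $D_a+f_a$, and hence
$$G(S)=\sum_{T\subseteq S}f_{S\setminus T}\,D_TG(\emptyset).$$
For $|S|\le6$ this gives $|\dot\psi(S)|\le|G(S)|\lesssim\epsilon/\gamma^6$. ∎

## D Sample complexity analysis

For $s,t\in[0,1]$ we have $1-p+pst\ge(1-p+ps)(1-p+pt)$. So (1) implies $e^{L(S)}\ge n_{\min}^{|S|}$. Fix $q\le7$ and $\epsilon_0\le1$. By the multiplicative Chernoff bound and a union bound,
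$$O\big(n_{\min}^{-q}\,\epsilon_0^{-2}\ln(2m/\delta)\big)\tag{11}$$
samples ensure, with probability $1-\delta$, that $|\hat L(S)-L(S)|\le\epsilon_0$ for all $|S|\le q$.

**Proof of Theorem 1.** Take $q=3$ and $\epsilon_0\ll p_{\min}\gamma^4$ in (11). By Lemma 1, all sets $\mathrm{sib}(a,b)$ are found correctly. Each nonempty one is a union of child sets. Each child set occurs among them, as the set of its singly coupled pair. No child set is contained in that of another latent variable, since the latter would then be a second common parent of that pair. So the minimal nonempty sets are exactly the child sets.

Once the structure is known, we select a singly coupled triplet for each latent variable and apply Lemma 4. An error of $O(\epsilon_0/\gamma^6)$ in $\theta$ gives an error of $O(\epsilon_0/(p_{\min}\gamma^6))$ in the prior and the failure probabilities. If $\epsilon_0$ is too large for Lemma 4, this bound holds trivially. Solving (11) for $\epsilon_0$ finishes the proof. ∎

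**Proof of Lemma 6.** We use induction on the round $j$.

*Claim 1.* Every existing table has error at most $K^h\epsilon_0$, and (3) involves at most $5k$ tables. So $\tilde L$ has error at most $6kK^h\epsilon_0\le\eta$, provided $C_1\ge6$.

*Claim 2.* Since $h\ge1$ and $K\ge\gamma^{-6}$, we have $\eta\ll\mu\gamma^{18}$. Lemmas 1 and 4 therefore apply, as does Lemma 2 under (A) or Lemma 3 under (B). The accepted quartets are exactly the singly coupled ones, and their child sets are found correctly. Distinct latent variables have distinct child sets, so each variable of depth $j$ is kept exactly once.

*Claim 3.* For a newly found $U$, Lemma 4 gives
$$\|\hat\theta-\theta_U\|_\infty\lesssim K^{h+1}\epsilon_0.\tag{12}$$
In the coordinates $z_y=rf_y$ we have $u(S)=r^{1-|S|}\prod_{y\in S}z_y$. For $|S|\le7$ and admissible parameters, its first derivatives are $O(1)$ and its second derivatives are $O(1/p_{\min})$. The same then holds for $\psi^x_\theta(S)$ with $|S|\le6$, which depends on at most eight coordinates.

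Let $t^*$ be the table given by the feasible choice $v^*=\theta_U-\hat\theta$. Taylor's theorem on the convex admissible set gives
$$|t^*(S)-\psi_U^x(S)|=O\big(K^{2h+2}\epsilon_0^2/p_{\min}\big)\le\epsilon_0.$$

Parents of $x$ found in earlier rounds have one of the $i-1$ smallest depths in $\mathrm{pa}(x)$. Their tables for $x$ thus have error at most $K^{i-1}\epsilon_0$. So $\hat\Psi$ is within $3kK^{i-1}\epsilon_0$ of a function whose contrasts equal those of $\psi^x_U$.

A contrast has at most four terms, so the objective of REFIT at $v^*$ is at most $16kK^{i-1}\epsilon_0$. The same bound holds at the optimum $v$. Hence every contrast of
$$t_U^x-t^*=\nabla\psi^x_{\hat\theta}\cdot(v-v^*)$$
is at most $32kK^{i-1}\epsilon_0$ in absolute value. By Lemma 5,
$$|t_U^x(S)-\psi_U^x(S)|\le\epsilon_0+O\big(kK^{i-1}\epsilon_0/\gamma^6\big)\le K^i\epsilon_0$$
when $C_1$ is large enough. The implied constant comes from Lemma 5 and does not depend on $C_1$. ∎

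**Proof of Theorem 2.** Apply (11) with $q=7$ and $\epsilon_0$ a small constant multiple of $K^{-2h-2}\min(\mu,p_{\min}\epsilon)$. This gives the stated $N$. By Lemma 6, all latent variables are found with their child sets. After that no candidate remains, and the algorithm stops.

By (12), the priors and failure probabilities have error $O(K^{h+1}\epsilon_0/p_{\min})\le\epsilon$. The final value of $\tilde L(\{x\})$ estimates $\log(1-\nu_x)$ to within $\eta\ll\epsilon$, which gives the leaks.

No two quartets $Q_U$ share a pair, so there are at most $m^2$ latent variables, and hence $O(m^2)$ rounds. Each round consists of polynomially many elementary evaluations, one-dimensional bisections and linear programs of polynomial size. Inverse-polynomial numerical precision suffices for all of them. ∎

**Proof of the Corollary.** If $x$ has $k$ parents, then $n_{\min}\le P(x=0)\le(1-p_{\min}\gamma)^k$. So $h\le k\le\ln(1/n_{\min})/(p_{\min}\gamma)$, and Theorem 2 applies. ∎

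## E The lower bound

**Proof of Theorem 3.** Let $\beta=16^{-j}/300$, and let $\chi_T$ be as in Section 4. We build two networks without leaks in stages $i=0,\dots,j$. After stage $i$, their log-moments will satisfy
$$L-L'=\sum_{T\in\mathcal T_i}\lambda_T(\chi_T-1),\qquad\sum_T|\lambda_T|\le\beta(324\gamma)^i,\tag{13}$$
where $\mathcal T_i$ is a list of $16^i$ nonempty sets.

At stage $0$ there are four observed variables. The first network has one latent variable, with prior $1-e^{-\beta}$ and failure probability $0$ on all four. The second has none. Then (13) holds.

To pass to the next stage, add one latent variable to both networks for each $T\in\mathcal T_i$. It has failure probability $0$ on $T$, and $1-\gamma$ on a new quartet $Q_T$. Its prior is $p=1-e^{-b}$, where $b=\beta+\max(0,-\lambda_T)$ in the first network and $b=\beta+\max(0,\lambda_T)$ in the second. Its term in (1) is
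$$b(\chi_T-1)+\chi_T\log(1-ps),\qquad s=1-(1-\gamma)^{|S\cap Q_T|}\le4\gamma.$$

The first summands cancel the old difference (13). Since $|\partial_b\log(1-ps)|\le s$, the new difference is $\sum_T\chi_TR_T$, where $R_T$ depends only on $S\cap Q_T$ and $|R_T|\le4\gamma|\lambda_T|$.

The indicator of $S\cap Q_T=B$ is a signed sum of $2^{|B|}$ functions $\chi_{T'}$ with $T'\subseteq Q_T$. So $R_T$ expands in these sixteen functions with absolute coefficient sum at most $3^4\cdot4\gamma|\lambda_T|=324\gamma|\lambda_T|$. Finally, $\chi_T\chi_{T'}=\chi_{T\cup T'}$, and the new coefficients sum to $L(\emptyset)-L'(\emptyset)=0$. This proves (13) for stage $i+1$.

Removing the stages in reverse order shows that both networks are quartet-learnable with depth at most $j$. Each has at most $16^j$ latent variables, with priors in $[\beta/2,2\beta]$. The stated bounds on $h,k,m,p_{\min},n_{\min}$ follow, as does (B).

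Give the span of the $\chi_T$ the $\ell_1$ norm of the coefficients, which is submultiplicative. The coefficient of $\chi_T$ in $e^L$ is the probability that exactly the variables in $T$ are on. The two distributions therefore satisfy
$$\|P-P'\|_1=\big\|e^{L'}(e^{L-L'}-1)\big\|\le e^{\|L-L'\|}-1\le2\beta(324\gamma)^j.$$
So the laws of $N$ samples are within total variation $N\beta(324\gamma)^j$. Distinguishing them with probability $2/3$ requires this to be at least $1/3$, which forces $N\ge(324\gamma)^{-j}$. ∎
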